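# A Short Proof of the Local Stability Criteria for Cognitive-Hierarchy Day-to-day Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Travelers who anticipate one another's route changes might be expected to alter the stability of a traffic equilibrium. The main stability theorem of Shen, Xiao, Gu, and Ye says otherwise for their cognitive-hierarchy projection dynamic with up to three thinking levels. If predictions use the true switching sensitivity, all flows are positive, and the cost Jacobian is symmetric and positive semidefinite, then the one-level eigenvalue condition still guarantees local stability. We give a short proof that works for any finite number $n$ of levels. Near the equilibrium the predictions telescope, so one day of the hierarchical dynamic equals $n$ steps of the classical dynamic, with each class taking one step. Stability then follows by summing a geometric series. Passing to the aggregate flow also gives their criterion for imperfect prediction, apart from a borderline case where its stated necessity fails. It likewise gives their criterion for the Logit dynamic with a correctly predicted dispersion parameter.

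**Keywords:** day-to-day dynamics; cognitive hierarchy; user equilibrium; local stability

## 1 Introduction

A user equilibrium is a useful description of a road network only if traffic stays close to it after a small disturbance. Day-to-day models address this question by specifying how route flows react to travel times (Horowitz 1984, Smith 1984, Cantarella and Cascetta 1995). Two standard examples are the Network Tatonnement Process (NTP) of Friesz et al. (1994), whose rest points are deterministic user equilibria (DUE), and the Logit dynamic (Sandholm 2010), whose rest points are stochastic user equilibria (SUE).

Travelers may also react to what they expect others to do. He and Liu (2012) modeled anticipation after a network disruption, and He and Peeta (2016) studied travelers who all think one step ahead. Shen, Xiao, Gu, and Ye (2025), hereafter SXGY, allowed several depths of reasoning to coexist, using the Cognitive Hierarchy (CH) theory of Camerer, Ho, and Chong (2004). We take their Proposition 3 as their main theorem. It states that, under perfect prediction and with positive flows, a single eigenvalue condition makes the DUE of the CH-NTP dynamic locally stable for one, two, or three levels, whatever their proportions. Their Propositions 4 and 8 are companion criteria for imperfect prediction and for the CH-Logit dynamic.

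The original proof is the only one known to us. It differentiates the projection operator, assembles a block Jacobian for all the classes, and factors the characteristic polynomial separately for two and three levels (SXGY, Appendices A–D). With two or more levels this Jacobian has the eigenvalue 1, and the proof ends with a test on Jordan blocks. That test is valid for linear maps but not for general nonlinear ones: $z\mapsto z+z^3$ passes it at the unstable point $0$. A further argument is therefore needed to reach the nonlinear dynamic.

In this paper we simplify the dynamic before differentiating it. Near a DUE with positive flows, the level-$k$ prediction is exactly the $k$-th iterate of the classical NTP map. Under perfect prediction, the classes then take turns along one orbit of that map, and together they move no farther than its length. The entire proof of the main theorem consists of Lemma 1 and Proposition 1 below. It applies to the nonlinear dynamic with any number of levels, and uses no block Jacobian, determinant, or Jordan form.

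Several ingredients are not new. The form of the projection in the interior is well known (Sandholm 2010, Xiao, Yang, and Ye 2016). Deducing local contraction from a derivative is the argument of Ostrowski's theorem (Ortega and Rheinboldt 1970). Depth of reasoning is commonly read as iteration when each level responds only to the level below (Nagel 1995), whereas here each level responds to a mixture of all lower levels. Most directly, the square and cube of the one-level Jacobian appear in the characteristic polynomials of SXGY's Appendix D. Lemma 1 is the nonlinear identity behind those factors.

Section 2 recalls the model. Section 3 proves the main theorem and then treats imperfect prediction. Section 4 covers the CH-Logit dynamic, and Section 5 concludes. Appendix A proves an extension to degenerate cost Jacobians, which the main theorem does not need.

## 2 Modeling Framework

### 2.1 Setups

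Let $\Gamma$ be the incidence matrix between origin–destination (OD) pairs and routes, and let $d>0$ be the demand vector. The route flows that serve a fraction $\eta$ of the demand form the set
$$\Omega_\eta=\{y:\ \Gamma y=\eta d,\ y\ge 0\}.$$
Put $V=\ker\Gamma$, and let $Q$ be the orthogonal projector onto $V$. Thus $Q$ subtracts from each entry of a vector the mean over its OD pair; it is the matrix $\bar Q$ of SXGY. The route costs under $y\in\Omega_1$ are $c(y)$, and we write
$$g(y)=Q\,c(y).$$
We keep the cost assumption of SXGY throughout.

**Assumption 1.** The function $c$ is differentiable on $\Omega_1$, and its Jacobian is symmetric and positive semidefinite.

### 2.2 Cognitive hierarchy levels

There are $n\ge1$ classes, indexed by their levels $k=0,\dots,n-1$. Their proportions $p_k>0$ sum to 1. A state is $x=(x_0,\dots,x_{n-1})$ with $x_k\in\Omega_{p_k}$, and its aggregate flow is $\tilde x=\sum_k x_k$. The state on day $t$ is $x^{(t)}$, and $x^+$ denotes the successor of $x$.

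Class $k$ responds to a prediction $\pi_k$ of the next aggregate flow, with $\pi_0=\tilde x$. A class $k\ge1$ believes that the population consists of the levels $h<k$ in the proportions
$$q_{kh}=\frac{p_h}{p_0+\dots+p_{k-1}},\qquad\text{so that}\qquad \sum_{h<k}q_{kh}=1 .$$

Flow vectors carry the Euclidean norm, and states carry the norm $\|x\|_\Sigma=\sum_k\|x_k\|$. Neighborhoods are relative to the feasible sets. A fixed point $x^*$ is *locally stable* if, for each $\varepsilon>0$, every trajectory starting sufficiently near $x^*$ stays within $\varepsilon$ of it. Otherwise it is *unstable*. It is *locally asymptotically stable* if it is locally stable and all trajectories starting sufficiently near it converge to it.

## 3 CH-NTP Dynamic

Let $P_\eta$ be the Euclidean projection onto $\Omega_\eta$. With true sensitivity $\gamma>0$ and predicted sensitivity $\hat\gamma>0$, the CH-NTP dynamic is
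$$x_k^+=P_{p_k}\big[x_k-\gamma c(\pi_k)\big],\qquad \pi_k=\sum_{h<k}P_{q_{kh}}\big[q_{kh}\tilde x-\hat\gamma c(\pi_h)\big]\quad(k\ge1).\tag{1}$$
As in Propositions 3 and 4 of SXGY, the inertia weights are set to 1. Remark 2 restores them.

A DUE is a state $x^*$ in which every used route has minimum cost within its OD pair. We call it *interior* if all entries of all the $x_k^*$ are positive. All routes of an OD pair then have equal cost, so $g(\tilde x^*)=0$. SXGY assume that the projections always return positive flows. At a DUE the projection for class $k$ returns $x_k^*$, so their assumption implies that the DUE is interior, which is all we need.

### 3.1 Predictions as iterates

For $y\in\Omega_\eta$ and any vector $z$, the point of the affine space $y+V$ nearest to $y-z$ is $y-Qz$. This space contains $\Omega_\eta$, so
$$P_\eta[y-z]=y-Qz\qquad\text{whenever } y-Qz\ge0.\tag{2}$$
Accordingly, the classical NTP map with sensitivity $\hat\gamma$ has the interior form
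$$T(y)=y-\hat\gamma g(y).$$
We write $T^k$ for its $k$-th iterate and put $\lambda=\gamma/\hat\gamma$.

**Lemma 1.** *Every interior DUE $x^*$ has a neighborhood $U$ on which, for $k=0,\dots,n-1$,*
$$\pi_k=T^k(\tilde x),\qquad x_k^+-x_k=\lambda\big(T^{k+1}(\tilde x)-T^k(\tilde x)\big).\tag{3}$$
*Consequently, $\tilde x^+=F(\tilde x)$ on $U$, where $F(y)=(1-\lambda)y+\lambda T^n(y)$.*

*Proof.* The map $T$ is continuous, preserves the demands, and fixes $\tilde x^*$. The finitely many vectors
$$T^{k+1}(\tilde x),\qquad q_{kh}\tilde x-\hat\gamma g(T^h(\tilde x)),\qquad x_k-\gamma g(T^k(\tilde x))$$
are positive at $x^*$, so they are defined and positive on a neighborhood $U$. Let $x\in U$. We have $\pi_0=\tilde x$. If $k\ge1$ and $\pi_h=T^h(\tilde x)$ for all $h<k$, then Eqs. (1) and (2) give
$$\pi_k=\sum_{h<k}\big(q_{kh}\tilde x+T^{h+1}(\tilde x)-T^h(\tilde x)\big)=\tilde x+T^k(\tilde x)-\tilde x=T^k(\tilde x).$$
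By Eq. (2) again, $x_k^+-x_k=-\gamma g(T^k(\tilde x))$, which is the second identity. Summing it over $k$ gives the formula for $\tilde x^+$. ∎

### 3.2 Local stability

Let $D_*$ be the Jacobian of $c$ at $\tilde x^*$.

#### Perfect prediction $\hat\gamma=\gamma$

For $n\le3$, the next statement is the main theorem of SXGY.

**Proposition 1.** *Let $x^*$ be an interior DUE, let Assumption 1 hold, and let $\hat\gamma=\gamma$. If every eigenvalue of $A=Q(I-\gamma D_*)$ has modulus less than 1, then $x^*$ is locally stable, for every $n$ and all proportions $p_k$.*

*Proof.* The derivative of $T$ at $\tilde x^*$ sends $v\in V$ to $v-\gamma QD_*v=Av$. On $V$, the matrix $A$ agrees with the symmetric matrix $Q(I-\gamma D_*)Q$, so its operator norm on $V$ is less than 1. Hence there is an $r\in(0,1)$ such that $\|T(y)-\tilde x^*\|\le r\|y-\tilde x^*\|$ for all $y$ near $\tilde x^*$.

Let $\delta=\|x^{(0)}-x^*\|_\Sigma$ be small, and put $y_j=T^j(\tilde x^{(0)})$. Then $\|y_j-\tilde x^*\|\le r^j\delta$. Suppose that $x^{(0)},\dots,x^{(t-1)}\in U$. Lemma 1 with $\lambda=1$ gives, for every $s<t$,
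$$\tilde x^{(s)}=y_{ns},\qquad x_k^{(s+1)}-x_k^{(s)}=y_{ns+k+1}-y_{ns+k}.$$
No step of the orbit $(y_j)$ is used twice, so
$$\|x^{(t)}-x^*\|_\Sigma\le\delta+\sum_{j\ge0}\|y_{j+1}-y_j\|\le\Big(1+\frac{2}{1-r}\Big)\delta .$$
For small $\delta$, this bound places $x^{(t)}$ in $U$. By induction it holds for all $t$, which proves stability. ∎

**Remark 1.** The proof shows why the hierarchy does not affect the criterion: the aggregate flow follows the classical dynamic at $n$ times its speed. Moreover, the trajectory has finite length, so it converges to a DUE with aggregate flow $\tilde x^*$. The limit may divide that flow among the classes differently from $x^*$.

**Remark 2.** With an inertia weight $a\in(0,1]$, a projection $P_\eta[y-z]$ in Eq. (1) is replaced by $(1-a)y+aP_\eta[y-z]$. Here $a=\alpha$ in the updates and $a=\hat\alpha$ in the predictions. Near an interior DUE this expression equals $y-aQz$, by Eq. (2). All results of this section therefore hold with $\alpha\gamma$ and $\hat\alpha\hat\gamma$ in place of $\gamma$ and $\hat\gamma$.

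#### Imperfect prediction

Let $B$ be the restriction of $QD_*$ to $V$. It is symmetric and positive semidefinite, and it has the same nonzero eigenvalues as $QD_*$. By the chain rule, the derivative of $F$ at $\tilde x^*$ is the symmetric operator $m(B)$, where
$$m(\beta)=1-\lambda+\lambda(1-\hat\gamma\beta)^n .$$
For $n=2$ this is $\gamma\hat\gamma\beta^2-2\gamma\beta+1$, the polynomial in Proposition 4 of SXGY.

**Proposition 2.** *Let $x^*$ be an interior DUE and let Assumption 1 hold. For any $n$, $\gamma$, and $\hat\gamma$:*

*(i) if $|m(\beta)|<1$ for every eigenvalue $\beta$ of $B$, then $x^*$ is locally stable;*

*(ii) if $|m(\beta)|>1$ for some eigenvalue $\beta$ of $B$, then $x^*$ is unstable.*

*Proof.* (i) Put $\delta=\|x^{(0)}-x^*\|_\Sigma$. Since $\|m(B)\|<1$, there is an $r\in(0,1)$ such that $\|\tilde x^{(t)}-\tilde x^*\|\le r^t\delta$ while the state remains near $x^*$. Each $T^k$ fixes $\tilde x^*$ and is differentiable there, so Eq. (3) gives $\|x^{(t+1)}-x^{(t)}\|_\Sigma\le Cr^t\delta$ for a constant $C$. Summation and the induction in Proposition 1 give $\|x^{(t)}-x^*\|_\Sigma\le(1+C/(1-r))\delta$ for all $t$ when $\delta$ is small.

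(ii) We use the classical cone argument. Write $\tilde x^{(t)}-\tilde x^*=u_t+v_t$, where $u_t$ lies in the sum of the eigenspaces with $|m(\beta)|>1$, and $v_t$ is orthogonal to that sum. Choose $\varepsilon>0$ so that all these moduli are at least $1+4\varepsilon$. In a fixed neighborhood of $x^*$, the error in linearizing $F$ is at most $\varepsilon\|u_t+v_t\|$. There, $\|v_t\|\le\|u_t\|$ implies
$$\|u_{t+1}\|\ge(1+2\varepsilon)\|u_t\|\ge\|v_{t+1}\|.$$
The trajectory starting from $x_k^{(0)}=x_k^*+p_ku_0$ therefore leaves that neighborhood, however small $u_0\neq0$ is. ∎

**Remark 3.** SXGY state their Proposition 4 as an equivalence between stability and $|m(\beta)|<1$ for all eigenvalues of $QD_*$. That wording needs two corrections.

First, strict inequality is not necessary. Take two parallel routes with $c(y)=y$, $n=2$, $\hat\gamma=1$, and $\gamma=2$. Then $B=1$ and $m(1)=-1$. The map $T$ is constant, so Eq. (3) gives $x_0^+=x_0-2(\tilde x-\tilde x^*)$ and $x_1^+=x_1$. Every nearby trajectory repeats after two days, and every interior DUE is stable.

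Second, $QD_*$ is always singular and $m(0)=1$, so some zero eigenvalues must be left out. Proposition 2 does this by restricting to $V$, which agrees with Proposition 1 when $\hat\gamma=\gamma$. One may instead leave out all zero eigenvalues. The next proposition shows that this reading is also correct.

**Proposition 3.** *Let $x^*$ be an interior DUE, let Assumption 1 hold, and let the Jacobian of $c$ be continuous near $\tilde x^*$. If $|m(\beta)|<1$ for every nonzero eigenvalue $\beta$ of $QD_*$, then $x^*$ is locally stable.*

The proof is given in Appendix A.

## 4 CH-Logit Dynamic

Fix a dispersion parameter $\theta>0$. For a route $i$ in the route set $R_w$ of OD pair $w$, define
$$S(y)_i=d_w\frac{e^{-\theta c_i(y)}}{\sum_{j\in R_w}e^{-\theta c_j(y)}} .$$
When travelers predict $\theta$ correctly, the CH-Logit dynamic with weights $\alpha,\hat\alpha\in(0,1]$ is
$$x_k^+=(1-\alpha)x_k+\alpha p_kS(\pi_k),\qquad \pi_k=(1-\hat\alpha)\tilde x+\hat\alpha\sum_{h<k}q_{kh}S(\pi_h)\quad(k\ge1).\tag{4}$$
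An SUE is a state $x^\star$ with $x_k^\star=p_kS(\tilde x^\star)$ for all $k$.

Let $M=\Upsilon D$ be the Jacobian of $S$ at $\tilde x^\star$, where $D$ and $\Upsilon$ are the Jacobians of the cost map and the Logit map. Each OD block of $\Upsilon$ is $-\theta d_w$ times the covariance matrix $\operatorname{Diag}(\varphi)-\varphi\varphi^{\top}$, where $\varphi$ is the vector of choice probabilities. Under Assumption 1, $M$ has the same eigenvalues as $D^{1/2}\Upsilon D^{1/2}$, so they are real and nonpositive.

Define polynomials by $\sigma_0=1$ and
$$\sigma_k(\rho)=1-\hat\alpha+\hat\alpha\rho\sum_{h<k}q_{kh}\sigma_h(\rho),\qquad \psi(\rho)=1-\alpha+\alpha\rho\sum_{k<n}p_k\sigma_k(\rho).$$

**Proposition 4.** *Under Assumption 1, an SUE of Eq. (4) is locally asymptotically stable if $|\psi(\rho)|<1$ for every eigenvalue $\rho$ of $M$.*

*Proof.* Each $\pi_k$ depends only on $\tilde x$. By induction and the chain rule, it fixes $\tilde x^\star$ and has derivative $\sigma_k(M)$ there. Summing Eq. (4) over $k$ gives the aggregate map
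$$\tilde x^+=(1-\alpha)\tilde x+\alpha\sum_kp_kS(\pi_k).$$
Its derivative at $\tilde x^\star$ is $\psi(M)$, whose spectral radius is less than some $s<1$. In the norm $v\mapsto\sum_{j\ge0}s^{-j}\|\psi(M)^jv\|$, this derivative has operator norm at most $s$. Choose $r$ with $\max(s,1-\alpha)<r<1$. For small $\delta=\|x^{(0)}-x^\star\|_\Sigma$, we obtain $\|\tilde x^{(t)}-\tilde x^\star\|\le Cr^t\delta$.

Since $S\circ\pi_k$ fixes $\tilde x^\star$ and is differentiable there, Eq. (4) now gives
$$\|x_k^{(t+1)}-x_k^\star\|\le r\,\|x_k^{(t)}-x_k^\star\|+C'r^t\delta .$$
Thus $\|x_k^{(t)}-x_k^\star\|\le(r^t+C'tr^{t-1})\delta$. The factor multiplying $\delta$ is bounded and tends to zero. ∎

**Remark 4.** The recursion gives $\sigma_1=1+\hat\alpha(\rho-1)$ and $\sigma_2=\sigma_1+\hat\alpha^2q_{21}\rho(\rho-1)$. For $n\le3$, with $p_k=0$ for absent classes,
$$\psi(\rho)=1-\alpha+\alpha\rho+\alpha\hat\alpha(1-p_0)\rho(\rho-1)+\alpha\hat\alpha^2\frac{p_1p_2}{p_0+p_1}\rho^2(\rho-1).$$
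This is the cubic in Proposition 8 of SXGY, so that result is a special case.

## 5 Conclusions and Future Research

Near an interior DUE, the predictions of the CH-NTP dynamic are successive iterates of the classical NTP map. This identity reduces the main stability theorem of SXGY to a geometric series and removes its limit of three levels. The polynomials in their two companion criteria come from applying the chain rule to the aggregate flow.

Two situations remain outside the analysis. First, we give no criterion for the borderline case in which the largest value of $|m(\beta)|$ over the nonzero eigenvalues is exactly 1. Second, Eq. (2) need not apply when a class leaves a route unused, as happens at the non-DUE equilibria studied by SXGY. It would be useful to find a similar reduction on the faces of the feasible set.

## Appendix A: Proof of Proposition 3

When $B$ is singular, the aggregate orbit need not converge geometrically, and its length must be bounded differently. We show that after an initial phase it is *self-contracted*: its distance to any later point never increases before that point is reached. This approach is known for gradient descent (Gupta, Balakrishnan, and Ramdas 2019, Böhm and Daniilidis 2020). Step 3 is a discrete version of the width argument of Manselli and Pucci (1991) and Daniilidis et al. (2015).

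Put $y_t=F^t(\tilde x^{(0)})$, $g_t=g(y_t)$, and $\delta=\|x^{(0)}-x^*\|_\Sigma$. Continuity of the Jacobian gives
$$g(z)-g(y)=B(z-y)+o(\|z-y\|)\qquad(y,z\to\tilde x^*).\tag{A.1}$$
Since $T(y)-y=-\hat\gamma g(y)$ and $F(y)-y=-\gamma\sum_{k<n}g(T^k(y))$, it follows that
$$g(T^k(y))=(I-\hat\gamma B)^kg(y)+o(\|g(y)\|),\qquad g(F(y))=m(B)g(y)+o(\|g(y)\|).\tag{A.2}$$
We will find a ball $N$ around $\tilde x^*$ such that
$$y_0,\dots,y_\tau\in N\quad\Longrightarrow\quad\sum_{t\le\tau}\|g_t\|\le C\delta .\tag{A.3}$$
Here and below, $C$ denotes constants independent of $\tau$ and $\delta$. This suffices: by Eqs. (3) and (A.2), the state moves by at most $C\|g_t\|$ on day $t$, so the induction in Proposition 1 applies.

Let $r\in[0,1)$ bound $|m(\beta)|$ over the nonzero eigenvalues. Fix $\eta\in(0,1)$ small enough for Step 2, where the constants in $O(\cdot)$ depend only on $B,n,\gamma,\hat\gamma$. Put $\varepsilon=(1-r)\eta/4$. Choose $N$ so small that the relative errors in Eq. (A.2) are at most $\varepsilon$ on $N$, and that in Eq. (A.1) is at most $\varepsilon$ on a ball containing $F(N)$ and all $T^k(N)$ with $0\le k<n$. Assume $y_0,\dots,y_\tau\in N$.

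**Step 1: the initial phase.** Write $g_t=u_t+v_t$ with $u_t\in\ker B$ and $v_t\perp\ker B$. By Eq. (A.2),
$$\|u_{t+1}-u_t\|\le\varepsilon\|g_t\|,\qquad \|v_{t+1}\|\le r\|v_t\|+\varepsilon\|g_t\|.$$
Call day $t$ *slow* if $\|v_t\|\le\eta\|u_t\|$. The day after a slow day is also slow, because $\|g_t\|\le2\|u_t\|$ and hence
$$\|v_{t+1}\|\le(r\eta+2\varepsilon)\|u_t\|\le\eta(1-2\varepsilon)\|u_t\|\le\eta\|u_{t+1}\|.$$
On any other day, $\|g_t\|\le2\|v_t\|/\eta$, so $\|v_{t+1}\|\le\frac{1+r}{2}\|v_t\|$.

Let $s$ be the first slow day, or $s=\tau$ if there is none up to $\tau$. Summing a geometric series gives $\sum_{t<s}\|g_t\|\le C\|g_0\|\le C\delta$. Therefore $\|y_s-\tilde x^*\|\le C\delta$.

**Step 2: the slow phase.** On a slow day $t\le\tau$ we have $Bg_t=O(\eta\|g_t\|)$. Eq. (A.2) then gives $g(T^k(y_t))=g_t+O(\eta\|g_t\|)$, and so
$$y_{t+1}-y_t=-n\gamma g_t+O(\eta\|g_t\|).\tag{A.4}$$
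Every point $z$ in the convex hull of $y_t,T(y_t),\dots,T^{n-1}(y_t),y_{t+1}$ has the form $y_t-ag_t+O(\eta\|g_t\|)$ with $0\le a\le n\max(\gamma,\hat\gamma)$. By Eq. (A.1), $g(z)=g_t+O(\eta\|g_t\|)$ throughout this hull. In particular, $\|g_{t+1}\|=(1+O(\eta))\|g_t\|$.

By Assumption 1, near $\tilde x^*$ the field $g$ is the gradient of a convex function $f$ on $\tilde x^*+V$, and $f$ is minimized at $\tilde x^*$. Integrating $g$ along segments in the hull gives, for each $z=T^k(y_t)$ with $k<n$,
$$f(y_t)-f(y_{t+1})=(n\gamma+O(\eta))\|g_t\|^2,$$
$$f(y_{t+1})=f(z)+\langle g(z),y_{t+1}-z\rangle+O(\eta)\|g_t\|^2 .$$
For small $\eta$, the values $f(y_t)$ are thus nonincreasing in the slow phase.

Let $s\le t<\tau$, and let $w\in N$ satisfy $f(w)\le f(y_{t+2})$. Convexity and the two estimates, the first applied on day $t+1$, give
$$\langle g(z),w-y_{t+1}\rangle\le f(w)-f(y_{t+1})+O(\eta)\|g_t\|^2\le(-n\gamma+O(\eta))\|g_t\|^2\le0 .$$
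Sum over $k$ and multiply by $-\gamma$ to obtain
$$\langle y_{t+1}-y_t,\;w-y_{t+1}\rangle\ge0,\qquad\text{and hence}\qquad\|y_{t+1}-w\|\le\|y_t-w\|.\tag{A.5}$$
This holds for $w=\tilde x^*$, so $y_s,\dots,y_\tau$ all lie within $C\delta$ of $\tilde x^*$. It also holds for $w=y_l$ with $t<l\le\tau$, the case $l=t+1$ being trivial.

**Step 3: the length of the slow phase.** Put $\kappa=1/(2\sqrt{\dim V+1})$. Fix a finite set $\Xi$ of unit vectors such that every unit vector of $V$ is within $\kappa$ of one of them. For $\xi\in\Xi$ and $s\le t\le\tau$, let
$$\mu_\xi(t)=\min_{t\le l\le\tau}\langle\xi,y_l\rangle .$$
Each $\mu_\xi$ is nondecreasing, and its total increase is at most $C\delta$.

Fix $t$ with $s\le t<\tau$ and $y_{t+1}\ne y_t$. The vectors $y_{t+1}-y_t$ and $y_l-y_{t+1}$, for $t+1<l\le\tau$, have pairwise nonnegative inner products. For pairs that include the first vector, this is Eq. (A.5). For the other pairs, square the inequality $\|y_l-y_j\|\le\|y_l-y_{t+1}\|$, which Eq. (A.5) gives for $t+1<j<l$.

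Normalize the nonzero vectors in this family, and let $b$ be the point of least norm in their convex hull. By Carathéodory's theorem, $b$ is a convex combination of at most $\dim V+1$ of them. Their inner products are nonnegative, so $\|b\|\ge2\kappa$. By minimality, $\langle b,e\rangle\ge\|b\|^2$ for each normalized vector $e$.

Choose $\xi\in\Xi$ within $\kappa$ of $b/\|b\|$. Then $\langle\xi,e\rangle\ge\kappa$ for every such $e$, and therefore
$$\mu_\xi(t+1)=\langle\xi,y_{t+1}\rangle\ge\mu_\xi(t)+\kappa\|y_{t+1}-y_t\|.$$
Adding the increases of all the $\mu_\xi$ gives $\sum_{s\le t<\tau}\|y_{t+1}-y_t\|\le C\delta$. By Eq. (A.4), $\sum_{s\le t<\tau}\|g_t\|\le C\delta$. Finally, $\|g_\tau\|\le C\|y_\tau-\tilde x^*\|\le C\delta$. Together with Step 1, this proves Eq. (A.3). ∎
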